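\documentclass[10pt]{article}
\usepackage[inner=2cm,outer=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\me}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{On the Number of Bins in Quadratic Cheap Talk:\\
Short Proofs for Exponential and Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the quadratic cheap talk game in which the objectives of an encoder and a decoder differ by a constant bias. Sar{\i}ta\c{s}, Furrer, Gezici, Linder and Y\"uksel used Tychonoff's fixed-point theorem to obtain equilibria with infinitely many bins for a Gaussian source with nonzero bias. We give a short elementary proof of this theorem. All bin-edges are placed at one suitable point, and the players take turns at best responding. The edges can only move in one direction and each of them stays bounded, so they converge; in the limit, the bias keeps them apart. For exponential sources with nonzero bias, iterating one increasing scalar function gives short proofs of the same authors' results on the number of bins and on the equilibrium costs.
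\end{abstract}

\section{Introduction}

In a cheap talk game, an encoder observes a random source and sends a costless signal to a decoder, who then takes an action. The two players disagree about which action is best. Crawford and Sobel \cite{CS} found that, for a source with a density on $[0,1]$, such a disagreement forces the encoder to quantize: in equilibrium, the signal identifies only one of finitely many intervals, called bins. Sar{\i}ta\c{s}, Furrer, Gezici, Linder and Y\"uksel \cite{SFGLY} studied how many bins are possible for two unbounded sources, the exponential and the Gaussian. This paper gives simpler proofs of their theorems.

\subsection{Problem Definition}

\subsubsection{Number of Bins}
Our main concern is whether an equilibrium can have infinitely many bins. By \cite[Theorem 6]{SFGLY}, which we take as the main theorem of that paper, this is possible for a Gaussian source however large the bias is. For an exponential source the answer depends on the sign of the bias, and we also ask which finite numbers of bins occur.

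\subsubsection{Equilibrium Selection}
When several equilibria exist, the players need to compare them. For an exponential source, we ask whether each additional bin lowers both costs.

\subsection{Preliminaries}

The encoder observes a real random variable $M$ and sends $X=\gamma^e(M)$, and the decoder takes the action $U=\gamma^d(X)$. The policies $\gamma^e,\gamma^d:\mathbb{R}\to\mathbb{R}$ are Borel functions. For a commonly known bias $b\in\mathbb{R}$, the costs are
\[
J^e=\E\big[(M-U-b)^2\big]\,,\qquad J^d=\E\big[(M-U)^2\big]\,.
\]
A pair of policies is a (Nash) equilibrium if neither player can lower its own cost by changing only its own policy.

Let $m_0=0$ for an exponential source and $m_0=-\infty$ for a Gaussian source. A partition into $N$ bins is given by bin-edges $m_0<m_1<\cdots$, where $m_N=\infty$ if $N$ is finite and $m_k\to\infty$ if $N=\infty$. The $k$-th bin is $[m_{k-1},m_k)\cap\mathbb{R}$, and its length is $l_k=m_k-m_{k-1}$. The centroid and nearest neighbor conditions are
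\begin{align}
u_k&=\E[M\mid m_{k-1}\le M<m_k] &&\text{for every bin}, \label{eq:centroid}\\
m_k&=\frac{u_k+u_{k+1}}{2}+b &&\text{for } 1\le k<N. \label{eq:neighbor}
\end{align}
We include the standard verification that they suffice.

\begin{fact}\label{fact:verify}
A partition satisfying \eqref{eq:centroid} and \eqref{eq:neighbor} defines an equilibrium: the encoder sends $k$ on the $k$-th bin, and the decoder answers $k$ with $u_k$ and any unused signal with $u_1$.
\end{fact}
\begin{proof}
The decoder's policy is optimal because conditional means minimize the mean squared error. For the encoder, \eqref{eq:neighbor} gives
\[
(m-u_k-b)^2-(m-u_{k+1}-b)^2=2(u_{k+1}-u_k)(m-m_k)\,.
\]
If $m$ is in the $j$-th bin, this is nonnegative for $k<j$ and nonpositive for $k\ge j$. Hence $u_j$ is a best available action.
\end{proof}

The uniqueness and non-existence statements of Section~\ref{sec:exp} also use the known converse \cite[Theorem 3.2]{SYG}, as do those of \cite{SFGLY}. It says that, for $b\neq0$ and up to null sets, the source values that induce a given action in an equilibrium form an interval, and the distances between these actions are bounded away from zero. For an exponential source the intervals can therefore be listed from left to right, and the optimality of the two policies gives \eqref{eq:centroid} and \eqref{eq:neighbor}. We identify equilibria with the same partition. The Gaussian proof does not use this converse or any other cited result.

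\subsection{Related Literature}

The proof of the Gaussian theorem in \cite{SFGLY} bounds the number of bins on one side of the mean, the lengths of three kinds of bins, and the position of the extreme bin-edge. These bounds define a compact convex set of sequences, to which Tychonoff's fixed-point theorem is applied (see Remark~\ref{rem:invariance}). Kaz{\i}kl{\i} et al.\ \cite{KSGLY} treat more general sources. For log-concave densities supported on $\mathbb{R}$, they obtain a unique equilibrium with any finite number of bins. For infinitely many bins they again rely on Tychonoff's theorem \cite[Remark 5]{KSGLY}. These are the only earlier proofs of the Gaussian theorem known to us.

The tools used here are classical. Alternating between \eqref{eq:centroid} and \eqref{eq:neighbor} is Lloyd's Method I \cite{Lloyd} with a bias. It is named as a possible approach in \cite{SFGLY}, and \cite{KSGLY} proves its convergence for finitely many bins and strictly log-concave densities on $\mathbb{R}$. Finding a fixed point of an order-preserving map between a lower and an upper solution is familiar from lattice theory \cite{Tarski} and from games with complementarities \cite{Vives}. The closest uses of this idea in cheap talk are by Gordon \cite{Gordon}, who studies infinite equilibria for state-dependent biases through a monotone map on bin-edges, and by Gordon, Kartik, Lo, Olszewski and Sobel \cite{GKLOS}, who select equilibria through best-response dynamics in monotone strategies. Those works concern bounded sources, where the endpoints of the support confine the bin-edges and a constant nonzero bias allows only finitely many bins. What we add for the Gaussian source is an explicit pair of infinite sequences that take over the role of those endpoints.

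\subsection{Contributions}
\begin{enumerate}[(i)]
\item For an exponential source and $b\ne0$, we derive Theorems 1--4 of \cite{SFGLY} from the iterates of one increasing function, without the Lambert $W$-function (Theorems~\ref{thm:expBins} and~\ref{thm:expCost}).
\item For a Gaussian source and $b\neq0$, we construct an equilibrium with infinitely many interval bins (Theorem~\ref{thm:gauss}). This is the main contribution. The proof rests on one integration by parts and the convergence of bounded monotone sequences of real numbers. It needs no fixed-point theorem and no preliminary study of what equilibria look like. For $b=0$ the theorem holds trivially, with single points as bins.
\item For a Gaussian source and $b\ne0$, the same proof gives equilibria with every finite number of bins, and the limiting bin-length $2|b|$ in the infinite case (Corollary~\ref{cor:gauss}).
\end{enumerate}
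Section~\ref{sec:gauss} can be read without Section~\ref{sec:exp}.

\section{Exponential Distribution}\label{sec:exp}

Let $M$ have the density $\lambda\me^{-\lambda m}$ on $[0,\infty)$. Multiplying $M$, $U$ and $b$ by $\lambda$ only rescales the costs, so all computations are done with $\lambda=1$. We begin with the moments of a single bin.

\begin{fact}\label{fact:exp}
For $\lambda=1$, the bin $[x,x+l)$ has centroid $x+d(l)$ and conditional variance $v(l)$, where
\[
d(l)=1-\frac{l}{\me^l-1}\,,\qquad v(l)=1-\left(\frac{l/2}{\sinh(l/2)}\right)^2,\qquad d(\infty)=v(\infty)=1\,.
\]
The functions $d$, $v$, $s(l)\triangleq l-2d(l)$ and $r(l)\triangleq l-d(l)$, extended by the value $0$ at $l=0$, are continuous and strictly increasing. Both $s$ and $r$ are unbounded.
\end{fact}
\begin{proof}
On the bin, $M-x$ has density proportional to $\me^{-t}$ on $[0,l)$. Thus $-d(l)$ and $v(l)$ are the first two derivatives of $\log\int_0^l\me^{-\theta t}\,\mathrm{d}t=\log\big((1-\me^{-\theta l})/\theta\big)$ at $\theta=1$, which gives the formulas. The power series of $(\me^t-1)/t$ and $(\sinh t)/t$ show that $d$ and $v$ increase strictly. Finally, $s(l)=l\coth(l/2)-2$ is unbounded and has derivative $(\sinh l-l)/(2\sinh^2(l/2))>0$, and $r=s+d$.
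\end{proof}

Condition \eqref{eq:neighbor} says $m_k-u_k=u_{k+1}-m_k+2b$. It therefore becomes the backward recursion of \cite{SFGLY}, which we write as
\begin{equation}\label{eq:rec}
r(l_k)=d(l_{k+1})+2b\,,\quad\text{i.e.,}\quad l_k=F(l_{k+1})\,,\quad\text{where } F(l)\triangleq r^{-1}\big(d(l)+2b\big)\,.
\end{equation}
The function $F$ is defined for those $l\in[0,\infty]$ with $d(l)+2b>0$. It is continuous and strictly increasing, with values in $(0,\infty)$. Let $t_0=\infty$, and let $t_{j+1}=F(t_j)$ for as long as this is defined. Since $t_1<t_0$ and $F$ increases strictly, the $t_j$ decrease strictly. This sequence determines all the equilibria.

\begin{thm}\label{thm:expBins}
Let $M$ be exponential with parameter $\lambda$, and let $b\neq0$.
\begin{enumerate}[(i)]
\item For each finite $N$ there is at most one equilibrium with $N$ bins, and its bin-lengths increase strictly.
\item If $b<0$, every equilibrium has fewer than $1-\frac{1}{2\lambda b}$ bins. Two or more bins are possible if and only if $b>-\frac1{2\lambda}$, and three or more if and only if $b>-\frac{1}{2\lambda}\frac{\me-2}{\me-1}$.
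\item If $b>0$, there is exactly one equilibrium with $N$ bins for each $N\in\{1,2,\ldots\}\cup\{\infty\}$. For $N=\infty$, every bin has length $l^*$, the unique positive solution of $l\coth(\lambda l/2)=\frac2\lambda+2b$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Since $l_N=\infty$, \eqref{eq:rec} shows that an equilibrium with $N$ bins exists exactly when $t_{N-1}$ is defined, and that $(l_1,\ldots,l_N)=(t_{N-1},\ldots,t_0)$ in that case.

(ii) For $k<N$ we have $d(l_{k+1})=r(l_k)+2|b|>d(l_k)+2|b|$. As $0<d(l_k)\le1$, it follows that $N$ is finite and $2|b|(N-1)<1$. Next, $t_1$ is defined if and only if $1+2b>0$. In that case $t_1-d(t_1)=1+2b$, so $d(t_1)+2b=t_1-1$. Hence $t_2$ is defined if and only if $t_1>1$, that is, $1+2b>r(1)=1/(\me-1)$.

(iii) Now $F$ is defined on all of $[0,\infty]$, so every finite $N$ occurs. The equation $F(l)=l$ means $s(l)=2b$, whose only solution is $l^*$. Thus bins of constant length $l^*$ form an equilibrium. The iterates $F^j(0)$ and $F^j(\infty)=t_j$ are monotone in $j$, so they converge to fixed points of $F$, hence to $l^*$. In any equilibrium with infinitely many bins,
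\[
F^j(0)\le l_k=F^j(l_{k+j})\le F^j(\infty)\qquad\text{for all } j,
\]
and therefore $l_k=l^*$.
\end{proof}

Let $J^{d,N}$ be the decoder's cost in the equilibrium with $N$ bins. Since $\E[M-U]=0$, the encoder's cost is $J^{d,N}+b^2$, so the players rank the equilibria in the same way. To compare the costs we split off the first bin, as in \cite{SFGLY}.

\begin{thm}\label{thm:expCost}
Let $M$ be exponential and $b\ne0$. Of two equilibria, the one with more bins has strictly smaller costs. If $b>0$, then $J^{d,N}$ decreases to $J^{d,\infty}$ as $N\to\infty$.
\end{thm}
\begin{proof}
Suppose that there is an equilibrium with $N+1<\infty$ bins. It consists of a bin of length $t_N$ followed by a translate of the equilibrium with $N$ bins. By the memoryless property,
\begin{equation}\label{eq:cost}
J^{d,N+1}=(1-\me^{-t_N})\,v(t_N)+\me^{-t_N}J^{d,N}\,.
\end{equation}
The cost $J^{d,N}$ is a weighted average of $v(t_0),\ldots,v(t_{N-1})$, all of which exceed $v(t_N)$. Hence $J^{d,N+1}<J^{d,N}$. For $b>0$ we have $t_N\to l^*$, and \eqref{eq:cost} gives $\lim_N J^{d,N}=v(l^*)=J^{d,\infty}$.
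\end{proof}

\section{Gaussian Distribution}\label{sec:gauss}

Let $Z$ be a standard Gaussian random variable with density $\phi$. Define $c(x,y)\triangleq\E[Z\mid x<Z<y]$ for $-\infty\le x<y\le\infty$. We allow bin-edges to coincide by setting $c(x,x)\triangleq x$ for real $x$. Only two properties of the centroid are needed, the second being the classical Mills ratio bound \cite{Mills}.

\begin{fact}\label{fact:gauss}
\leavevmode
\begin{enumerate}[(i)]
\item We have $x\le c(x,y)\le y$. The function $c$ is continuous, and it is nondecreasing in each argument.
\item For $x>0$, we have $c(x,\infty)\le x+1/x$ and $c(-\infty,-x)\ge -x-1/x$.
\end{enumerate}
\end{fact}
\begin{proof}
(i) The bounds are clear, and they give continuity where $x=y$. Elsewhere $c$ is a ratio of integrals that are continuous in their limits. For $x\le y\le z$, the number $c(x,z)$ is a weighted average of $c(x,y)\le y$ and $c(y,z)\ge y$, so $c(x,y)\le c(x,z)\le c(y,z)$.

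(ii) Since $t\phi(t)=-\phi'(t)$, integration by parts gives
\[
x\int_x^\infty(t-x)\phi(t)\,\mathrm{d}t\le\int_x^\infty(t-x)\,t\phi(t)\,\mathrm{d}t=\int_x^\infty\phi(t)\,\mathrm{d}t\,.
\]
This is the first bound, and the second follows by symmetry.
\end{proof}

We can now prove the main theorem, \cite[Theorem 6]{SFGLY}.

\begin{thm}\label{thm:gauss}
For $M\sim\mathcal{N}(\mu,\sigma^2)$ with $\sigma>0$ and any bias $b$, there is an equilibrium with infinitely many bins. Its bins are intervals of length at least $2|b|$ if $b\neq0$, and single points if $b=0$.
\end{thm}
\begin{proof}
If $b=0$, the identity policies give both players zero cost. If $b\ne0$, applying $x\mapsto\operatorname{sgn}(b)(x-\mu)/\sigma$ to the source and the action gives the same game with a standard Gaussian source and bias $|b|/\sigma$. We may therefore assume that $M=Z$ and $b>0$.

For a nondecreasing real sequence $\mathbf{x}=(x_1,x_2,\ldots)$, always with the convention $x_0=-\infty$, define
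\[
(T\mathbf{x})_k\triangleq\frac{c(x_{k-1},x_k)+c(x_k,x_{k+1})}{2}+b\,,\qquad k\ge1\,.
\]
By Fact~\ref{fact:gauss}(i), $T\mathbf{x}$ is again nondecreasing, and $T$ preserves the coordinatewise order. Let $L=2b+2$, and consider the two sequences
\[
p_k=-\frac1{2b}\,,\qquad q_k=kL\,,\qquad k\ge1\,.
\]
We have $c(-\infty,p_1)\ge p_1-2b$ by Fact~\ref{fact:gauss}(ii), and all other centroids of $\mathbf{p}$ equal $p_1$. Hence $T\mathbf{p}\ge\mathbf{p}$. Next, $c(q_{k-1},q_k)\le(k-1)L+1$ for all $k$. For $k=1$ this holds because $c(-\infty,L)\le\E[Z]=0$, and for $k\ge2$ it follows from Fact~\ref{fact:gauss} because $q_{k-1}\ge1$. Hence $(T\mathbf{q})_k\le kL-L/2+1+b=q_k$. Since $\mathbf{p}\le\mathbf{q}$, induction gives
\[
\mathbf{p}\le T\mathbf{p}\le T^2\mathbf{p}\le\cdots\le\mathbf{q}\,.
\]
Thus $T^n\mathbf{p}$ converges coordinatewise to a nondecreasing real sequence $\mathbf{m}$. Each coordinate of $T\mathbf{x}$ is a continuous function of at most three coordinates of $\mathbf{x}$, so $T\mathbf{m}=\mathbf{m}$. This is \eqref{eq:neighbor} with $u_k=c(m_{k-1},m_k)$. For $k\ge2$ it can be rearranged as
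\begin{equation}\label{eq:gap}
m_k-m_{k-1}=2b+(u_k-m_{k-1})+(u_{k+1}-m_k)\ge2b\,.
\end{equation}
So the bin-edges are distinct and tend to infinity, and Fact~\ref{fact:verify} completes the proof.
\end{proof}

The same argument recovers Remark 1 and Theorem 5 of \cite{SFGLY}. For $b\neq0$, it also gives the Gaussian case of the existence statement in \cite[Theorem 4]{KSGLY}.

\begin{cor}\label{cor:gauss}
Let $M\sim\mathcal{N}(\mu,\sigma^2)$ with $\sigma>0$.
\begin{enumerate}[(i)]
\item For $b\ne0$, the bin-lengths of an equilibrium with infinitely many bins tend to $2|b|$ as the bin-edges tend to $+\infty$ (if $b>0$) or to $-\infty$ (if $b<0$).
\item For $b\neq0$ there is an equilibrium with $N$ bins for every finite $N\ge2$. For $b=0$ there is one with two bins.
\end{enumerate}
\end{cor}
\begin{proof}
For $b=0$, take $m_1=\mu$. Otherwise, normalize as before.

(i) When $m_{k-1}>0$, \eqref{eq:gap} and Fact~\ref{fact:gauss} give $2b\le l_k\le2b+2/m_{k-1}$.

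(ii) Repeat the proof of Theorem~\ref{thm:gauss} with vectors $(x_1,\ldots,x_{N-1})$ and the convention $x_N=\infty$. Only the last centroid changes, and it obeys the required bounds $c(p_{N-1},\infty)\ge p_{N-1}$ and $c(q_{N-1},\infty)\le(N-1)L+1$.
\end{proof}

\begin{rem}
The proof in \cite{SFGLY} treats $b>0$ and $b<0$. The different form of Theorem~\ref{thm:gauss} at $b=0$ cannot be avoided, because no infinite sequence of consecutive bins tending to $+\infty$ (or, by symmetry, to $-\infty$) then satisfies \eqref{eq:centroid} and \eqref{eq:neighbor}. Indeed, take $M=Z$. Once $m_{k-1}>0$, the density decreases on the $k$-th bin, so $0<u_k-m_{k-1}\le m_k-u_k=u_{k+1}-m_k$. The positive numbers $u_k-m_{k-1}$ would thus be eventually nondecreasing, although they are at most $1/m_{k-1}\to0$.
\end{rem}

\begin{rem}\label{rem:invariance}
It matters that the bound $l_k\ge2b$ is derived only at the fixed point, because $T$ does not preserve it. Take $M=Z$, $b=1/4$ and $\mathbf{x}=(-3b,-b,b,3b,\ldots)$, whose finite bins all have length $2b$. Then $(T\mathbf{x})_3-(T\mathbf{x})_2=c(b,3b)<2b$. The compact set in the proof of \cite[Theorem 6]{SFGLY} contains $\mathbf{x}$ and requires all lengths to be at least $2b$, so, as written, it is not mapped into itself. The set of nondecreasing sequences between $\mathbf{p}$ and $\mathbf{q}$ is mapped into itself.
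\end{rem}

\section{Concluding Remarks}

For nonzero bias, the theorems of \cite{SFGLY} follow from the monotonicity of best responses. For an exponential source, the memoryless property reduces the problem to one increasing function of a bin-length. For a Gaussian source, a constant sequence and an arithmetic progression enclose Lloyd's iteration, and its limit is an equilibrium with infinitely many bins. We have not addressed the uniqueness of that equilibrium, or the convergence of the iteration from other starting points.

\end{document}
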